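# Packing Odd Circuits in Graphs with an Euler Trail

Claude

*Autonomous unpublished manuscript*

Geelen and Guenin proved that, in a signed graph with no odd-K₅ minor and with Eulerian edge-capacities, a largest packing of odd circuits has the same value as a cheapest cover. We show that this theorem does not survive the smallest relaxation of the Euler condition. Deciding whether the two values agree is NP-complete when the condition fails at just two vertices, even for signed graphs with only two odd edges. Equivalently, integer two-commodity flow is NP-complete with two odd vertices. The problem is also W[1]-hard when parameterized by tree-width. On the other hand, for signed graphs with no odd-K₅ minor and fixed tree-width, the packing number can be computed in polynomial time for arbitrary capacities given in binary.

*Key Words:* signed graphs; evenly bipartite; Euler condition; two-commodity flow; tree-width.

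## 1. INTRODUCTION

Let (G, Σ) be a *signed graph*: G is an undirected graph, and Σ ⊆ E(G) is its set of *odd* edges. The other edges are *even*. A circuit is *odd* when it has an odd number of odd edges. We write odd-K₅ for (K₅, E(K₅)). Minors are obtained by deleting edges, contracting even edges, and replacing Σ by Σ △ δ(U) for a set U of vertices.

Let w be nonnegative integral edge-capacities. A *packing* is a list of odd circuits in which each edge e occurs at most w(e) times, and ν(w) is the largest size of a packing. Let τ(w) be the least capacity of a set of edges that meets every odd circuit. It is well known that

τ(w) = min { w(Σ △ δ(U)) : U ⊆ V(G) }.

We always have ν(w) ≤ τ(w), and (G, Σ) *packs* with respect to w if equality holds. A vertex v is *odd* if w(δ(v)) is odd, and w is *Eulerian* if no vertex is odd.

**1.1** (Geelen and Guenin [6]). *A signed graph packs with respect to all Eulerian capacities if and only if it has no odd-K₅ minor.*

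For these signed graphs τ(w) can be computed in polynomial time for every w, by theorems of Guenin [8] and of Grötschel and Pulleyblank [7]. Hence so can ν(w) when w is Eulerian. With no restriction on parity, computing ν(w) is NP-hard. This holds already when |Σ| = 2 (Even, Itai and Shamir [4]) and when G is planar (Middendorf and Pfeiffer [11]).

These hardness results put no bound on the number of odd vertices. They leave open the possibility that 1.1 extends, with a suitable parity condition, to capacities that are nearly Eulerian. The first case is that of two odd vertices, where the associated multigraph, if connected, has an Euler trail. We show that this case is already intractable.

**Theorem 1.2.** *It is NP-complete to decide whether (G, Σ) packs with respect to w, even if |Σ| = 2, exactly two vertices are odd, and w is given in unary. Under the same restrictions, the problem is W[1]-hard when parameterized by the tree-width of G.*

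A signed graph with two odd edges has no odd-K₅ minor, because the odd circuits of odd-K₅ cannot be met by fewer than four edges. In the setting of Theorem 1.2 we even have ν(w) ≥ τ(w) − 1. To see this, join the two odd vertices by a new even edge of capacity 1, apply 1.1, and discard the circuit through the new edge, if there is one. The whole difficulty therefore lies in the last circuit.

The theorem also has consequences for Eulerian capacities.

**Corollary 1.3.** *Each of the following problems is NP-complete for Eulerian capacities given in unary.*

(i) *Given (G, Σ) with |Σ| = 2 and an even edge e of capacity 1, decide whether some maximum packing avoids e.*

(ii) *Given (G, Σ) with |Σ| = 3, where one odd edge has capacity 1, decide whether (G, Σ) packs. This remains hard when there is a fractional packing of value τ(w).*

Thus one extra edge of capacity 1 takes us from the graphs of 1.1 to an NP-complete problem. When more odd edges are allowed, two odd vertices also rule out good additive estimates.

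**Corollary 1.4.** *Fix ε with 0 < ε < 1. For signed graphs with no odd-K₅ minor and capacities with exactly two odd vertices, it is NP-hard to estimate ν(w) with additive error at most τ(w)^(1−ε).*

In the positive direction, 1.1 implies that large capacities cause no difficulty when the tree-width is bounded.

**Theorem 1.5.** *For each fixed t there is a polynomial-time algorithm that computes ν(w), given a signed graph of tree-width at most t with no odd-K₅ minor and arbitrary nonnegative integral capacities w in binary.*

By Theorem 1.2, the degree of the polynomial must depend on t unless FPT = W[1]. A minor-closed class of unbounded tree-width contains all planar graphs [12], and planar signed graphs have no odd-K₅ minor. Together with [11], this gives the following.

**Corollary 1.6.** *Let 𝒢 be a minor-closed class of graphs. Consider the problem of computing ν(w) for arbitrary binary capacities, where G ∈ 𝒢 and (G, Σ) has no odd-K₅ minor. It is polynomial if 𝒢 has bounded tree-width, and NP-hard otherwise.*

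The closest earlier hardness result known to us is due to Vygen [15], who treated Eulerian instances with three commodities. Corollary 1.3(ii) shows that the third commodity need only have demand 1. Bodlaender et al. [2] studied integer flows on graphs of bounded width, with no restriction on parity.

Our results mark a limit of 1.1, and they are more modest than 1.1 itself. In particular, we do not settle the larger problem of describing all supply and demand graphs for which the cut-condition suffices (see [3]). Nor do we settle the case of two odd vertices in planar graphs.

## 2. MULTICOMMODITY FLOWS

Regard each odd edge d as a request for w(d) units of flow between its ends. The flow is to be sent along paths of even edges without exceeding their capacities. A *flow* is an assignment of nonnegative values to such paths that meets all the requests. It is an *integer flow* if all the values are integers.

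Adding the appropriate odd edge to each path turns a flow into a fractional packing of odd circuits of value w(Σ). Since Σ meets every odd circuit, the existence of a flow implies τ(w) = w(Σ). Conversely, in a packing of size w(Σ), each circuit has exactly one odd edge and all odd edges are used to capacity. Hence we have the following, as in [6, Section 2].

**2.1.** *If a flow exists, then (G, Σ) packs with respect to w if and only if an integer flow exists.*

Combining 2.1 with 1.1 recovers the two-commodity theorem.

**2.2** (Rothschild and Whinston [13]). *If |Σ| = 2, w is Eulerian, and a flow exists, then an integer flow exists.*

We also use the following theorem.

**2.3** (Karzanov [10]). *If the odd edges have at most five ends in total, w is Eulerian, and a flow exists, then an integer flow exists.*

The construction for Theorem 1.2 settles the complexity of the flow problem with two odd vertices for every fixed demand graph.

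**Theorem 2.4.** *Fix a simple graph H. Consider the problem of deciding whether an integer flow exists, where the odd edges form a subgraph of a copy of H and at most two vertices are odd. This problem is polynomial if H has no two disjoint edges, and NP-complete otherwise.*

*Proof.* The problem is in NP, since a flow can be specified by the amount of each commodity on each edge in each direction. Section 3 proves hardness when the odd edges are two disjoint edges.

If H has no two disjoint edges, then its edges form a star or a triangle. For a star the problem is a single maximum flow problem. For a triangle with no odd vertex, 2.3 reduces it to linear programming.

It remains to consider a triangle with two odd vertices u and v. Add an odd edge uv of capacity 1. Any integer flow of the original instance leaves residual capacities whose only odd vertices are u and v, so it leaves room for a path from u to v. Thus the new instance has an integer flow exactly when the original one does. The new instance is Eulerian and has at most five terminals, so 2.3 applies. ∎

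## 3. TWO ODD VERTICES

In this section we prove Theorem 1.2 and its corollaries. As in the last proof, an integer flow must leave an unused path between the two odd vertices. We arrange for this path to encode a solution of a bin packing problem. Using the unused edges in a parity argument is standard; compare [11]. The capacities below were suggested by Sakarovitch's method of replacing two flows by their sum and difference [14], although the proof does not use it.

*Proof of Theorem 1.2.* The problem is in NP, since a packing and a cover of equal value form a certificate.

An instance of *bin packing* consists of positive integers a₁, …, aₘ, B and k. The question is whether items of sizes a₁, …, aₘ can be put into k bins so that each bin receives total size at most B. With all numbers in unary, this problem is NP-complete [5], and it is W[1]-hard when parameterized by k [9].

We may assume that k is odd, by adding one bin and one item of size B if necessary. Let N := a₁ + ⋯ + aₘ. We may also assume that B < N ≤ kB, since otherwise the answer is immediate. Let h := N − B.

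First we define a graph F. Take vertices z₀, …, zₘ. For each item j and each bin i, join zⱼ₋₁ to zⱼ by a path Pᵢⱼ with 3aⱼ new internal vertices. Divide these vertices into aⱼ *triples* (x⁻, x, x⁺) of consecutive vertices. We call x the *centre* of its triple and x⁻, x⁺ its *wings*. The triples on Pᵢⱼ *belong to bin i*, so N triples belong to each bin.

A path from z₀ to zₘ in F chooses one Pᵢⱼ for each j, and so assigns the items to bins. The total size assigned to bin i equals the number of triples of bin i that lie on the path. Call the path *good* if this number is at most B for every i. The bin packing instance is solvable if and only if F has a good path.

We now extend F to G. For each bin i, add vertices pᵢ and qᵢ adjacent to all N centres of bin i. Also add vertices p′ᵢ and q′ᵢ adjacent to all 2N wings of bin i. All edges defined so far are even and have capacity 1.

Next add four *terminals* s₁, t₁, s₂, t₂ and, for each i, the following even edges.

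| edge | s₁pᵢ | qᵢt₁ | s₂qᵢ | p′ᵢt₁ | s₁q′ᵢ | q′ᵢt₂ |
|---|---|---|---|---|---|---|
| capacity | N | B | h | 2N | N + B | h |

Finally add two odd edges: s₁t₁ with capacity k(2N + B), and s₂t₂ with capacity kh. This defines (G, Σ) and w in polynomial time. Note that at each terminal, the total capacity of the even edges equals the capacity of the odd edge.

**3.1.** *The odd vertices are z₀ and zₘ, and G has tree-width at most 4k + 6.*

*Proof.* The value w(δ(v)) is 4 at each centre and wing, 2N at pᵢ and qᵢ, and 4N at p′ᵢ and q′ᵢ. At a terminal it is twice the capacity of the odd edge there. It is 2k at z₁, …, zₘ₋₁, and k at z₀ and zₘ.

The graph F has tree-width at most 2, and G has only 4k + 4 other vertices. ∎

**3.2.** *For each bin, declare any h of its triples to be active. Then there is a flow that uses no edge of F except the edges xx⁻ and xx⁺ of the active triples.*

*Proof.* Fix a bin and omit its index. For each of its B inactive triples, send one unit along each of the paths

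- s₁ p x q t₁,
- s₁ q′ x⁻ p′ t₁,
- s₁ q′ x⁺ p′ t₁.

For each of its h active triples, and for each y ∈ {x⁻, x⁺}, send half a unit along each of the paths

- s₁ p x y p′ t₁,
- s₁ q′ y p′ t₁,
- s₂ q x y q′ t₂.

Every edge from p or q to a centre carries one unit, and so does every edge from p′ or q′ to a wing. The two edges of an active triple carry one unit each, and no other edge of F is used.

The edges s₁p, qt₁, s₂q, p′t₁, s₁q′ and q′t₂ carry N, B, h, 2N, 2B + h and h units respectively. These are exactly their capacities. The bin contributes 3B + 2h = 2N + B units from s₁ to t₁, and h units from s₂ to t₂. Summing over the k bins gives a flow. ∎

In particular, a flow always exists. By 2.1, it remains to show that an integer flow exists if and only if F has a good path.

**3.3.** *If F has a good path, then an integer flow exists.*

*Proof.* Let R be a good path, and obtain w′ from w by lowering the capacity of each edge of R to 0. By 3.1, w′ is Eulerian.

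Each bin has at least N − B = h triples that are not on R. Declare h of them active. By 3.2 there is a flow for w′, and by 2.2 there is an integer flow for w′. It is also an integer flow for w. ∎

For the converse, fix an integer flow and regard it as a list of paths, each carrying one unit.

**3.4.** *No path has a terminal as an internal vertex, and every even edge outside F is used to capacity.*

*Proof.* The number of paths with an end at a given terminal equals the total capacity of the even edges at that terminal. So these edges are used to capacity, and no path passes through the terminal.

It follows that a path using an edge between a terminal and one of pᵢ, qᵢ, p′ᵢ, q′ᵢ also uses an edge between that vertex and V(F). There are N such paths at pᵢ, and B + h = N at qᵢ. There are 2N at p′ᵢ, and (N + B) + h = 2N at q′ᵢ. In each case this is the number of edges from the vertex to V(F). Those edges have capacity 1, so all of them are used. ∎

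**3.5.** *F has a good path.*

*Proof.* Subtract from w the incidence vectors of the odd circuits that correspond to the paths of the flow. The residual capacities have the same odd vertices as w, namely z₀ and zₘ. By 3.4 they vanish outside F. Hence F contains a path R from z₀ to zₘ none of whose edges is used by the flow.

Fix a bin i, and let X consist of pᵢ, qᵢ and the centres of bin i. By 3.4, exactly N + h paths begin with s₁pᵢ or s₂qᵢ. Each of them must then leave X. At most B of them leave by qᵢt₁, and the others leave by edges of F.

Therefore the flow uses at least N + h − B = 2h of the 2N edges of F that are incident with centres of bin i. Consequently R contains at most 2N − 2h = 2B of these edges. So at most B triples of bin i lie on R. Since i was arbitrary, R is good. ∎

By 3.3 and 3.5, (G, Σ) packs with respect to w if and only if the bin packing instance is solvable. By 3.1, the construction is both a polynomial reduction and a parameterized reduction from the number of bins to the tree-width. ∎

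*Proof of Corollary 1.3.* Both problems are in NP, with a packing and a cover of equal value as the certificate; for (i) this uses 1.1. For hardness, add to the graph above an edge e = z₀zₘ of capacity 1. The capacities become Eulerian.

For (i), let e be even. By 3.2 and 2.2 the new instance has an integer flow, so its maximum packings correspond to its integer flows. One of them avoids e exactly when the original instance has an integer flow.

For (ii), let e be odd. An integer flow for the new instance contains one for the original instance. Conversely, an integer flow for the original instance extends to the new one by using the path R from 3.5.

It remains to find a flow for the new instance. Average the flows of 3.2 over all choices of active triples. Each edge of F then carries at most

h/N = 1 − B/N ≤ 1 − 1/k

units. So we may route the new demand by sending 1/k of a unit along every Pᵢⱼ. This gives a fractional packing of value τ(w), and 2.1 completes the proof. ∎

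*Proof of Corollary 1.4.* Let τ₀ be the value of τ for the graph constructed in the proof of Theorem 1.2. Let M be the least integer greater than (2τ₀)^(1/ε). Take M copies of that graph in a row, and identify zₘ in each copy with z₀ in the next.

The resulting signed graph has polynomial size and exactly two odd vertices. Each of its blocks lies in a single copy, so it has no odd-K₅ minor. Every circuit also lies in a single copy, so τ = Mτ₀.

If the bin packing instance is solvable, then ν = Mτ₀. Otherwise ν ≤ Mτ₀ − M. Since M > 2(Mτ₀)^(1−ε), an estimate with the stated error distinguishes the two cases. ∎

## 4. BOUNDED TREE-WIDTH

In this section we prove Theorem 1.5. Call R ⊆ E(G) a *correction* if w(e) ≥ 1 for every e ∈ R and w − χ_R is Eulerian, where χ_R is the incidence vector of R.

**Lemma 4.1.** *If (G, Σ) has no odd-K₅ minor, then*

ν(w) = max { τ(w − χ_R) : R is a correction }.

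*Proof.* For every correction R, 1.1 gives τ(w − χ_R) = ν(w − χ_R) ≤ ν(w).

Conversely, take a maximum packing, and let R be the set of edges whose residual capacity is odd. Removing a circuit does not change the parity at any vertex, so R is a correction. The packing respects the capacities w − χ_R. Hence τ(w − χ_R) ≥ ν(w). ∎

However large the capacities are, a correction changes the capacity of any set of edges by at most |E(G)|. This keeps the following dynamic program small.

*Proof of Theorem 1.5.* Compute a tree-decomposition of width at most t (see [1]). In the usual way, it yields a construction of G with polynomially many steps. Each step produces a subgraph J together with a *boundary* Y ⊆ V(J) of at most t + 1 vertices. Every edge of G incident with V(J) − Y belongs to J.

The construction starts from empty graphs, ends with G and an empty boundary, and uses four operations:

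(1) add a new isolated vertex to the boundary;

(2) add an edge whose ends are in the boundary;

(3) take the union of two edge-disjoint subgraphs that have the same boundary and no other common vertex;

(4) remove a vertex from the boundary.

Consider one such pair (J, Y). Call R ⊆ E(J) *admissible* if its edges have positive capacity and

|R ∩ δ(v)| ≡ w(δ(v)) (mod 2) for every v ∈ V(J) − Y.

The *profile* of an admissible set R is a pair (S_R, f_R). Here S_R is the set of vertices v ∈ Y for which |R ∩ δ(v)| is odd. For X ⊆ Y,

f_R(X) := min { (w − χ_R)((Σ △ δ(U)) ∩ E(J)) : U ⊆ V(J), U ∩ Y = X }.

**4.2.** *The pair (J, Y) has at most c(|E(G)| + 1)^c profiles, where c = 2^(t+1).*

*Proof.* Let f_∅ be defined by the displayed formula with R = ∅. For every X ⊆ Y, the integer f_R(X) satisfies

f_∅(X) − |E(G)| ≤ f_R(X) ≤ f_∅(X).

There are at most c sets X, and at most c choices for S_R. ∎

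We compute the set of all profiles at each step of the construction. The empty graph has one profile, with S = ∅ and f(∅) = 0. The four operations act on profiles as follows.

In (1), with new vertex v, the set S is unchanged and the new function is X ↦ f(X − {v}).

In (2), let e = uv be the new edge. Let r = 0, or let r = 1 if w(e) ≥ 1; this choice records whether e belongs to R, and we keep the outcome of each permitted choice. If r = 1, replace S by S △ {u} △ {v}. Add w(e) − r to f(X) for each X with e ∈ Σ △ δ(X).

In (3), each pair of profiles (S, f) and (S′, f′), one from each subgraph, gives the profile (S △ S′, f + f′).

In (4), let v be the vertex removed. Keep only those profiles in which v ∈ S exactly when w(δ(v)) is odd. Replace S by S − {v}, and replace f by X ↦ min(f(X), f(X ∪ {v})).

In each case we obtain exactly the profiles of the new pair, and we discard duplicates. By 4.2, every step takes polynomial time.

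At the end, the admissible sets are precisely the corrections, and f_R(∅) = τ(w − χ_R). By Lemma 4.1, the largest of these values is ν(w). ∎
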